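# Compositional Abstractions of Least Dimension for Networks of Linear Stochastic Control Systems: The Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a compositional abstraction of a linear stochastic network can be when each abstract subsystem need only accept the signals that its abstract neighbours and the environment can send. The subsystems are stabilizable and have additive Gaussian noise and unbounded state and input spaces. Abstractions may be nonlinear and may have independent Gaussian noise, provided that they are globally Lipschitz. Any stochastic pseudo-simulation function may certify them.

We first give an algorithm that uses polynomially many arithmetic operations. Given budgets $c_i$, it either proves that no abstraction has subsystem dimensions at most $c_i$, or constructs a linear one with dimensions at most $p_ic_i$. Here $p_i$ is the dimension of the internal input of subsystem $i$. The largest subsystem dimension is thus minimized within the ratio $p=\max_i p_i$, regardless of the size and topology of the network.

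We then show that this ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$: for every fixed $p\ge2$, it is NP-hard to distinguish an optimum of at most $1$ from an optimum of at least $p$. When $p$ is unrestricted, it is NP-hard to distinguish total dimension $n^{\varepsilon}$ from $n^{1-\varepsilon}$, even for two subsystems with $n$ states in all. Both hardness results hold under arbitrarily weak coupling.

## I. Introduction

The cost of formal controller synthesis grows rapidly with the state dimension. Compositional abstraction addresses this by replacing each subsystem of a network with a smaller one and combining the local error certificates. Its value depends on how small the replacements can be made.

Girard and Pappas [2] constructed abstractions of linear systems from controlled invariant subspaces, and compositional versions appear in [3], [4]. Lavaei, Esmaeil Zadeh Soudjani, Majumdar and Zamani [1] treated discrete-time stochastic networks with independent concrete and abstract noises. They ask that their matching equations be solved with the lowest possible dimension, but give no method for doing so. If every abstract subsystem must accept all internal inputs, those equations decouple into minimal dynamic cover problems, which are classical [8], [9]. See [10] for recent work on the dual problem for a single observer.

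Composition does not require that much. It suffices to accept the signals that the abstract neighbours produce, and later frameworks allow smaller abstract interfaces [5], [6]; see also the survey [7]. This freedom can remove almost all abstract states, as Section VI shows. It also couples the local designs, since the smallest abstraction of one subsystem may force a very large abstraction of the next. We know of no earlier approximation guarantee or hardness result for this network problem.

This paper determines its approximability for stabilizable linear subsystems on unbounded spaces, against all globally Lipschitz abstractions. Let $p$ be the largest internal input dimension.

- The largest abstract dimension can be minimized within the ratio $p$, using polynomially many arithmetic operations. The resulting abstractions are linear and have the same internal gains and noise constants as those of [1] (Theorem 4.4 and Corollary 4.5).
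- For every fixed $p\ge2$, achieving any smaller ratio is NP-hard (Theorem 5.1).
- For unrestricted $p$ and only two subsystems, it is NP-hard to distinguish total dimension $n^\varepsilon$ from $n^{1-\varepsilon}$ (Theorem 5.3).

Unlike the recently proved hardness of output feedback stabilization [11], [12], the difficulty here involves no stability constraint. It is closer to that of minimizing partially specified automata [13], [14]. Our algorithm combines arc consistency [15] with a shift-register construction of the kind used for dynamic covers. The first reduction is in the spirit of gap theorems proved without probabilistically checkable proofs [16]. The second uses the classical Prony description of shift-invariant spaces of sequences.

## II. Discrete-Time Stochastic Control Systems

### A. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\|e\|_M^2=e^TMe$. We write $x^+$ for the successor of a state $x$. All subspaces are real.

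We use three standard facts.

1. A Lipschitz image of $\mathbb R^a$ in $\mathbb R^b$ has empty interior if $a<b$.
2. A Lipschitz map on $\mathbb R^a$ is differentiable almost everywhere, and is constant if its derivative vanishes almost everywhere.
3. If a continuous map $\mathbb R^a\to\mathbb R^a$ has an invertible derivative at one point, then its image has nonempty interior. This follows from Brouwer's theorem.

### B. Interconnected Linear Systems

A *network* consists of $N$ subsystems
$$
\Sigma_i:\quad x_i^+=A_ix_i+B_i\nu_i+D_i\omega_i+F_i\varsigma_i,\qquad y_i=C_ix_i,
$$
with $x_i\in\mathbb R^{n_i}$, $n_i\geq1$, and unconstrained control $\nu_i$.

The output has blocks $y_{ij}=C_{ij}x_i$ for $1\le j\le N$, of which $y_{ii}$ is external. The internal input $\omega_i\in\mathbb R^{p_i}$ has blocks $\omega_{ij}\in\mathbb R^{p_{ij}}$ for $0\le j\le N$, $j\ne i$, and $D_i$ has corresponding blocks $D_{ij}$. The interconnection is
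$$
\omega_{ij}=y_{ji}\qquad(j\ne 0,i).
$$
Absent links have dimension zero.

The block $\omega_{i0}$ is a *port*. It is left open to the environment and may represent a measured load or a link to another network. Ports specify what an abstraction must respond to. Without them the zero system would be an abstraction. The *width* of the network is $p=\max_ip_i$, assumed positive.

We often use the noise-free response of a subsystem from rest:
$$
x_0=0,\qquad x_{k+1}=A_ix_k+B_iu_k+D_iw_k. \tag{1}
$$

Let $\mathcal N_i$ be the largest subspace of $\ker C_i$ with $A_i\mathcal N_i\subseteq\mathcal N_i+\operatorname{im}B_i$. The following facts are standard [17, Ch. 4]. A state belongs to $\mathcal N_i$ if and only if, with no noise or internal input, some control makes the first $n_i$ outputs from that state zero. There is a matrix $K_i^0$ with $(A_i+B_iK_i^0)\mathcal N_i\subseteq\mathcal N_i$. Both $\mathcal N_i$ and $K_i^0$ are computed by Gaussian elimination.

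### C. Abstract Subsystems

An abstract subsystem has the form
$$
\widehat\Sigma_i:\quad \hat x_i^+=\hat f_i(\hat x_i,\hat\omega_i,\hat\nu_i)+\hat g_i(\hat x_i)\hat\varsigma_i,\qquad \hat y_i=\hat h_i(\hat x_i),
$$
with $\hat x_i\in\mathbb R^{\hat n_i}$ and $\hat n_i\ge0$. Its outputs and internal inputs have the same block sizes as those of $\Sigma_i$. All concrete and abstract noise samples are independent standard normal vectors.

The maps $\hat f_i,\hat g_i,\hat h_i$ are globally Lipschitz on Euclidean spaces. Some regularity is needed for dimension to be meaningful, because $\mathbb R^n$ and $\mathbb R$ are Borel isomorphic.

## III. Stochastic Pseudo-Simulation Functions

The next definition is that of [1], with the abstract internal input restricted to a subset as in [6].

**Definition 3.1.** Let $\hat W_i\subseteq\mathbb R^{p_i}$. A measurable function $V_i:\mathbb R^{n_i}\times\mathbb R^{\hat n_i}\to\mathbb R_{\ge0}$ is a *stochastic pseudo-simulation function* (SPSF) over $\hat W_i$ if there is a measurable interface $\nu=\nu(x,\hat x,\hat\nu,\hat\omega)$ such that
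$$
\alpha(\|C_ix-\hat h_i(\hat x)\|)\le V_i(x,\hat x),
$$
$$
\mathbb E V_i(x^+,\hat x^+)-V_i(x,\hat x)\le-\kappa(V_i(x,\hat x))+\rho_{\rm int}(\|\omega-\hat\omega\|)+\rho_{\rm ext}(\|\hat\nu\|)+\psi
$$
for all $x,\hat x,\hat\nu,\omega$ and all $\hat\omega\in\hat W_i$. Here $\alpha\in\mathcal K_\infty$, $\kappa\in\mathcal K$, $\rho_{\rm int},\rho_{\rm ext}\in\mathcal K_\infty\cup\{0\}$ and $\psi\ge0$.

**Definition 3.2.** A *compositional abstraction* is a family $(\widehat\Sigma_i)$ in which each $\widehat\Sigma_i$ admits an SPSF over
$$
\hat W_i=\mathbb R^{p_{i0}}\times\prod_{j\ne0,i}\hat h_{ji}(\mathbb R^{\hat n_j}).
$$
The least possible value of $\max_i\hat n_i$ is denoted by $\hat n^\star$.

No small-gain condition is included in this definition, which makes our lower bounds stronger. Remark 3.5 addresses that condition for the abstractions we construct.

### A. A Sufficient Condition

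**Assumption 1.** Each pair $(A_i,B_i)$ is stabilizable. Accordingly, we fix $K_i$, $M_i\succ0$, $\pi_i>0$ and $\widehat\kappa_i\in(0,1)$ with
$$
C_i^TC_i\preceq M_i,\qquad(1+\pi_i)(A_i+B_iK_i)^TM_i(A_i+B_iK_i)\preceq(1-\widehat\kappa_i)M_i.
$$

This assumption, also made in [1], holds throughout. The following lemma is [1, Theorem 5.1] taken modulo $\mathcal N_i$. We omit the index $i$.

**Lemma 3.3.** Let $\mathcal W$ be a subspace of internal inputs. Suppose that
$$
(AP+BQ-P\hat A)\hat x+(D+BS-P\hat D)\hat\omega\in\mathcal N \tag{2}
$$
for all $\hat x$ and all $\hat\omega\in\mathcal W$. For any $\hat B$ and $\widetilde R$, the system
$$
\hat x^+=\hat A\hat x+\hat B\hat\nu+\hat D\hat\omega,\qquad\hat y=CP\hat x
$$
admits an SPSF over $\mathcal W$ with $\alpha(s)=s^2$, $\kappa(s)=\widehat\kappa s$, $\psi=\operatorname{Tr}(F^TMF)$ and
$$
\rho_{\rm int}(s)=\Big(1+\frac2\pi+\frac\pi2\Big)\|\sqrt MD\|^2s^2,\qquad
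\rho_{\rm ext}(s)=\Big(1+\frac4\pi\Big)\|\sqrt M(B\widetilde R-P\hat B)\|^2s^2.
$$

*Proof.* Let $\Pi$ be the $M$-orthogonal projection with kernel $\mathcal N$. Put $e=x-P\hat x$ and $V=\|\Pi e\|_M^2$. Since $C\Pi=C$, we have $\|Ce\|^2\le V$. Use the interface
$$
\nu=K\Pi e+K^0(I-\Pi)e+Q\hat x+S\hat\omega+\widetilde R\hat\nu.
$$
By (2), the vector $e^+$ is congruent modulo $\mathcal N$ to
$$
e'=(A+BK)\Pi e+D(\omega-\hat\omega)+(B\widetilde R-P\hat B)\hat\nu+F\varsigma.
$$
Hence $V^+\le\|e'\|_M^2$. The noise contributes $\psi$ to the expectation. For the other three terms, use Assumption 1 and Young's inequality in the form
$$
\|a+b+c\|_M^2\le(1+\pi)\|a\|_M^2+\Big(1+\frac2\pi+\frac\pi2\Big)\|b\|_M^2+\Big(1+\frac4\pi\Big)\|c\|_M^2.\qquad\blacksquare
$$

**Corollary 3.4.** Suppose that subspaces $\mathcal V_i\subseteq\mathbb R^{n_i}$ satisfy
$$
A_i\mathcal V_i+\operatorname{im}D_{i0}+\sum_{j\ne0,i}D_{ij}C_{ji}\mathcal V_j\subseteq\mathcal V_i+\operatorname{im}B_i. \tag{3}
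$$
Then there is a linear compositional abstraction with $\hat n_i=\dim\mathcal V_i$.

*Proof.* Let the columns of $P_i$ be a basis of $\mathcal V_i$. By (3), condition (2) can be met for $\mathcal W=\mathbb R^{p_{i0}}\times\prod_jC_{ji}\mathcal V_j$. ∎

**Remark 3.5.** In Lemma 3.3, the quantities $\alpha,\kappa,\rho_{\rm int},\psi$ do not depend on the abstraction, and they equal those of [1]. Write $\rho_{i,\rm int}(s)=\rho_is^2$. When both networks receive the same port signals,
$$
\|\omega_i-\hat\omega_i\|^2\le\sum_{j\ge1:\,p_{ij}>0}V_j.
$$
Suppose that positive weights satisfy $\sum_{i:\,p_{ij}>0}\mu_i\rho_i<\mu_j\widehat\kappa_j$ for all $j\geq1$. Summing the local inequalities shows that $\sum_i\mu_iV_i$ is a stochastic simulation function, so the probability bound of [1, Theorem 3.3] applies. Thus lowering the dimensions by Lemma 3.3 does not affect the small-gain condition.

### B. A Necessary Condition

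An SPSF bounds the error independently of the size of a common internal input. At large scales, every abstraction therefore becomes deterministic and exact.

**Lemma 3.6.** For every compositional abstraction there are Lipschitz maps $\phi_i$ and $\theta_i=[\theta_{i1};\dots;\theta_{iN}]$, vanishing at the origin, with the following property. Put
$$
Z_{i0}=\mathbb R^{p_{i0}},\qquad Z_{ij}=\theta_{ji}(\mathbb R^{\hat n_j}),\qquad Z_i=\prod_jZ_{ij}.
$$
For $w\in Z_i^T$, define $\xi_k\in\mathbb R^{\hat n_i}$ by $\xi_0=0$ and $\xi_{k+1}=\phi_i(\xi_k,w_k)$. Define $\xi'_k$ likewise from $w'\in Z_i^T$.

If $w$ and $w'$ agree before time $t$, then there is a control $u$, zero before time $t$, such that the response (1) to $(u,w-w')$ satisfies
$$
C_ix_k=\theta_i(\xi_k)-\theta_i(\xi_k'),\qquad0\le k\le T. \tag{4}
$$

*Proof.* The maps $\hat f_i(R\xi,Rw,0)/R$ and $\hat h_i(R\xi)/R$ have Lipschitz constants independent of $R$, and their values at the origin tend to zero as $R\to\infty$. By the Arzelà–Ascoli theorem, they all converge locally uniformly along one sequence $R\to\infty$. Call the limits $\phi_i$ and $\theta_i$.

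For each $z\in Z_i$, fix points $z^R\in\hat W_i$ with $z^R/R\to z$. To obtain them, multiply the port block by $R$ and replace each block $\theta_{ji}(\xi)$ with $\hat h_{ji}(R\xi)$.

Run two copies of the pair $(\Sigma_i,\widehat\Sigma_i)$ from $(0,0)$, using the interface, $\hat\nu=0$ and the same noise samples. In the first copy set $\omega(k)=\hat\omega(k)=w_k^R$. In the second use $(w'_k)^R$. Let $\Xi$ be the sum of the values of $V_i$ over both copies and all $k\le T$. By Definition 3.1, $\mathbb E\Xi\le\beta$ for some $\beta$ independent of $R$. Hence
$$
\mathbb P\{\Xi\ge\alpha(\sqrt R)\}\le\beta/\alpha(\sqrt R)\longrightarrow0.
$$

For each $\eta>0$, the event that all $T$ abstract noise samples have norm at most $\eta$ has positive probability, independent of $R$. We can therefore choose $\eta_R\to0$ and, for each large $R$, an outcome at which these samples have norm at most $\eta_R$ and all output errors are at most $\sqrt R$.

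Along these outcomes, induction gives $\hat x(k)/R\to\xi_k$, because $\hat g_i$ grows at most linearly. It follows that $y(k)/R\to\theta_i(\xi_k)$, and likewise for the second copy.

In the difference of the two concrete trajectories the noise cancels, and the controls agree before time $t$. Subtract from $(y-y')/R$ the output response to the internal input $(w^R-(w')^R)/R$. The result lies in the space of output responses to controls that vanish before $t$. This space is finite-dimensional and independent of $R$. It is closed, so passing to the limit gives (4). ∎

Each $Z_{ij}$ is path-connected and contains zero. In particular, we may take $w'=0$ and $t=0$, in which case (4) reads $C_ix_k=\theta_i(\xi_k)$.

## IV. Compositional Abstractions of Nearly Least Dimension

Bounds on dimension are not preserved under sums of subspaces, so there is in general no largest design meeting given budgets. We replace dimension by the time needed to cancel the effect of an input. Bounds on this time are preserved under sums.

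### A. Erasable Inputs

A *channel family* $\mathcal W$ assigns a subspace $\mathcal W_{ij}\subseteq\mathbb R^{p_{ij}}$ to every input block, including the ports. Put
$$
\mathcal W_i=\bigoplus_j\mathcal W_{ij},\qquad
\mathcal Y_i(\mathcal W)=\{y_i:\ y_{ij}\in\mathcal W_{ji}\text{ for all }j\ne i\}.
$$
The family has *full ports* if $\mathcal W_{i0}=\mathbb R^{p_{i0}}$ for all $i$.

**Definition 4.1.** Let $c\geq0$ be an integer. A vector $w_0\in\mathcal W_i$ is *$c$-erasable* if there are $w_1,\dots,w_c\in\mathcal W_i$ and $u_0,\dots,u_c$ such that the response (1) satisfies
$$
C_ix_k\in\mathcal Y_i(\mathcal W)\quad(1\le k\le c),\qquad x_{c+1}\in\mathcal N_i.
$$
Denote the set of these vectors by $\mathcal E_i^c(\mathcal W)$. The family is *consistent* with budgets $(c_i)$ if $\mathcal E_i^{c_i}(\mathcal W)=\mathcal W_i$ for all $i$.

The set $\mathcal E_i^c(\mathcal W)$ is a projection of the solution space of a homogeneous linear system, so it is a subspace. It increases with $\mathcal W$. It also increases with $c$, since a state in $\mathcal N_i$ can be kept there.

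**Lemma 4.2.** Suppose that a compositional abstraction has $\hat n_i\le c_i$ for all $i$. Then the family $\mathcal Z_{ij}=\operatorname{span}Z_{ij}$ is consistent with $(c_i)$ and has full ports.

*Proof.* The ports are full by definition. Fix $i$ and put $c=\hat n_i$. It suffices to show that $\mathcal E_i^c(\mathcal Z)=\mathcal Z_i$.

Suppose instead that a nonzero linear functional $\varphi$ on $\mathcal Z_i$ vanishes on $\mathcal E_i^c(\mathcal Z)$. Set $T=c+n_i$. For $0\le t\le c$, let $\mathcal S_t$ be the vector space of pairs $(u,w)$ of sequences of length $T$ such that:

- both sequences vanish before time $t$;
- $w_k\in\mathcal Z_i$ for all $k$, and $w_k=0$ for $k>c$;
- all outputs of (1) belong to $\mathcal Y_i(\mathcal Z)$.

If such a pair has zero outputs at times $c+1,\dots,T$, then $x_{c+1}\in\mathcal N_i$. In that case $w_t$ is $(c-t)$-erasable, so $\varphi(w_t)=0$. Thus $\varphi(w_t)$ is a linear function of those outputs, and there is a constant $\beta$ such that, for every $t\le c$,
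$$
|\varphi(w_t)|\le\beta\max_{c<k\le T}\|C_ix_k\|\qquad\text{on }\mathcal S_t. \tag{5}
$$

The set $Z_i$ is path-connected and contains zero. It spans $\mathcal Z_i$, because each of its factors contains zero. After rescaling $\varphi$ and $\beta$, there is therefore a compact path in $Z_i$ on which $\varphi$ takes every value in $[0,1]$. For a large integer $L$, choose points $z_1,\dots,z_L$ on this path with $\varphi(z_l)=l/L$.

Consider the $L^{c+1}$ input sequences whose entries at times $0,\dots,c$ are among these points and whose later entries are zero. Their states $\xi_{c+1}$ from Lemma 3.6 lie in a bounded subset of $\mathbb R^c$ that does not depend on $L$. By the pigeonhole principle, two different sequences $w,w'$ satisfy
$$
\|\xi_{c+1}-\xi'_{c+1}\|=o(1/L).
$$
Indeed, the distance can be made $O(L^{-1-1/c})$ if $c\ge1$, and it is zero if $c=0$. By the Lipschitz property, their outputs at times $c+1,\dots,T$ also differ by $o(1/L)$.

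Let $t$ be the first time at which $w$ and $w'$ differ. Lemma 3.6 supplies $u$ with $(u,w-w')\in\mathcal S_t$ and with these output differences as its outputs. Since $|\varphi(w_t-w_t')|\ge1/L$, this contradicts (5) for large $L$. ∎

**Lemma 4.3.** If $\mathcal W$ is consistent with $(c_i)$ and has full ports, then there is a linear compositional abstraction with $\hat n_i=c_i\dim\mathcal W_i$ and with the SPSFs of Lemma 3.3.

*Proof.* Fix $i$, write $c=c_i$, and omit the index on the matrices. Choose an erasing trajectory for each vector of a basis of $\mathcal W_i$, and extend linearly. This gives linear maps $W_k,U_k,P_k$ on $\mathcal W_i$ with $W_0=I$, $P_0=0$ and
$$
P_{k+1}=AP_k+BU_k+DW_k\qquad(0\le k\le c).
$$
Moreover, $\operatorname{im}W_k\subseteq\mathcal W_i$, $\operatorname{im}CP_k\subseteq\mathcal Y_i(\mathcal W)$ and $\operatorname{im}P_{c+1}\subseteq\mathcal N_i$.

Take the abstract state $\hat x=(\eta_1,\dots,\eta_c)\in\mathcal W_i^c$. For $\hat\omega\in\mathcal W_i$, put
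$$
\eta_0=\hat\omega-\sum_{k=1}^cW_k\eta_k,
$$
and define
$$
\hat A\hat x+\hat D\hat\omega=(\eta_0,\dots,\eta_{c-1}),\qquad
P\hat x=\sum_{k=1}^cP_k\eta_k,\qquad
Q\hat x+S\hat\omega=\sum_{k=0}^cU_k\eta_k.
$$
Extend $\hat D$ and $S$ linearly to $\mathbb R^{p_i}$. Since $\hat\omega=\sum_{k=0}^cW_k\eta_k$,
$$
AP\hat x+B(Q\hat x+S\hat\omega)+D\hat\omega
=\sum_{k=0}^cP_{k+1}\eta_k
=P(\hat A\hat x+\hat D\hat\omega)+P_{c+1}\eta_c.
$$
This proves (2), so there is an SPSF over $\mathcal W_i$.

The abstract outputs of each subsystem $j$ lie in $\mathcal Y_j(\mathcal W)$, and the ports are full. Hence $\hat W_i\subseteq\mathcal W_i$, as Definition 3.2 requires. ∎

### B. The Algorithm

Start with $\mathcal W_{ij}=\mathbb R^{p_{ij}}$. Regard each $\mathcal W_{ij}$ as a subspace of $\mathcal W_i$, and repeat the simultaneous update
$$
\mathcal W_{ij}\leftarrow\mathcal W_{ij}\cap\mathcal E_i^{c_i}(\mathcal W) \tag{6}
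$$
until nothing changes. If the ports are still full, *accept* and apply Lemma 4.3. Otherwise *reject*. Each subsystem uses only its own matrices and the subspaces on its own links.

**Theorem 4.4.** Under Assumption 1, let $0\le c_i\le\max_jn_j$ be integer budgets. The algorithm uses a number of arithmetic operations and zero tests that is polynomial in the sizes of the network matrices.

1. If it rejects, no compositional abstraction in the sense of Definition 3.2, linear or nonlinear, satisfies $\hat n_i\le c_i$ for all $i$.
2. If it accepts, it returns a linear compositional abstraction with $\hat n_i\le p_ic_i$ for all $i$ and with the SPSFs of Lemma 3.3.

*Proof.* Every round except the last lowers $\sum_i\dim\mathcal W_i$. There are thus at most $1+\sum_ip_i$ rounds. Each round, and the final construction, requires only Gaussian elimination on systems of polynomial size.

At termination, $\mathcal E_i^{c_i}(\mathcal W)$ contains every $\mathcal W_{ij}$ and hence their sum. The final family is therefore consistent, and Lemma 4.3 proves the second statement.

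Let $\mathcal Z$ be any consistent family. If $\mathcal Z\subseteq\mathcal W$ blockwise, then
$$
\mathcal Z_{ij}\subseteq\mathcal E_i^{c_i}(\mathcal Z)\subseteq\mathcal E_i^{c_i}(\mathcal W).
$$
So (6) preserves the inclusion, and the final family contains $\mathcal Z$. If an abstraction meets the budgets, Lemma 4.2 supplies such a family with full ports. The algorithm then accepts, which proves the first statement. ∎

**Corollary 4.5.** Let $c^\star$ be the least $c$ for which the budgets $c_i=c$ are accepted. Then
$$
c^\star\le\hat n^\star\le p\,c^\star.
$$
The abstraction returned for $c^\star$ minimizes $\max_i\hat n_i$ within the ratio $p$, and $\sum_i\hat n_i$ within the ratio $\sum_ip_i$.

*Proof.* Corollary 3.4 with $\mathcal V_i=\mathbb R^{n_i}$ gives $\hat n^\star\le\max_in_i$. By Theorem 4.4, the budget $\hat n^\star$ is accepted, so $c^\star\le\hat n^\star$. The returned dimensions are at most $p_ic^\star$, while every abstraction has largest and total dimension at least $c^\star$. ∎

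In particular, the algorithm computes $\hat n^\star$ exactly when $p=1$. Theorem 4.4 also shows that Lipschitz nonlinearities, abstract noise and nonquadratic SPSFs together save at most the factor $p_i$ in subsystem $i$.

**Remark 4.6.** Theorem 4.4 counts operations and does not bound the bit length of the output. For rational data, however, $c^\star$ can be computed in randomized polynomial time on a Turing machine. Store numerators and denominators as straight-line programs over $+,-,\times$. Whether such a program evaluates to zero can be tested in randomized polynomial time [18]. The same simulation applies to any algorithm using polynomially many rational operations and zero tests.

## V. Optimality of the Approximation Ratio

In both constructions below, the external output of each subsystem is its state, $F_i$ is arbitrary and $\|A_i\|\le1/2$. Assumption 1 holds with $K_i=0$, $M_i=\|C_i\|^2I$, $\pi_i=1$ and $\widehat\kappa_i=1/2$.

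Multiplying all $D_i$ by a nonzero constant affects neither (3) nor the lower-bound arguments. The results therefore hold under arbitrarily weak coupling, and in particular under the small-gain condition of Remark 3.5.

### A. Networks of Fixed Width

**Theorem 5.1.** Fix an integer $p\ge2$. For networks of width at most $p$, it is NP-hard to distinguish $\hat n^\star\le1$ from $\hat n^\star\ge p$. This holds for acyclic networks with scalar links and $A_i=0$. In the first case the abstraction can be taken linear.

*Proof.* We reduce from 3-SAT [19]. Given a formula with $m$ clauses, put $d=\lceil\log_2p\rceil$.

A *word* is a sequence of at most $d$ pairs $(q,r)$, where $(q,r)$ names the $r$-th literal of clause $q$. Two words *clash* if one contains a literal whose negation occurs in the other. Each word $\sigma$ has a scalar signal $s_\sigma$, produced and used by the following subsystems.

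- The *root* has a scalar port $\omega$, dynamics $x^+=\omega$ and signal $s_\emptyset=x$.
- For each word $\sigma$ of length less than $d$ and each clause $q$, a *router* has dynamics
$$
x^+=[\,s_\sigma-\nu_1-\nu_2;\ \nu_1;\ \nu_2\,].
$$
Its $r$-th coordinate is the signal of the extended word $\sigma(q,r)$.
- For each set of $p$ pairwise clashing words $\sigma_1,\dots,\sigma_p$ of length $d$, a *register* has dynamics $x^+=[s_{\sigma_1};\dots;s_{\sigma_p}]$.

The network has width at most $p$, and its size is polynomial in $m$ for fixed $p$.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment and select one true literal in each clause. Call a word *good* if it consists of selected pairs. Two good words never clash.

Give the root the subspace $\mathbb R$. Give the router $(\sigma,q)$ the coordinate axis of the selected literal if $\sigma$ is good, and zero otherwise. Each register has at most one good word. Give it the corresponding axis, or zero if it has none. These subspaces satisfy (3), so $\hat n^\star\le1$.

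*Suppose that the formula is unsatisfiable.* Take any compositional abstraction. Lemma 3.6 with $T=1$ and $w'=0$ shows that, for each $w\in Z_i$, some $u$ satisfies
$$
C_i(B_iu+D_iw)\in\theta_i(\mathbb R^{\hat n_i}). \tag{7}
$$
Call $\sigma$ *live* if the subsystem $i$ that produces $s_\sigma$ has a state $x$ with $C_ix\in\theta_i(\mathbb R^{\hat n_i})$ and $s_\sigma\ne0$. On every link carrying a live signal, the set $Z_{ji}$ is connected and contains both zero and a nonzero number. It therefore contains a nontrivial interval.

The empty word is live by (7). Let $\sigma$ be live and shorter than $d$. For each clause $q$, apply (7) to the router $(\sigma,q)$ with $w\ne0$. The resulting coordinates sum to $w$, so some extension $\sigma(q,r_q)$ is live. The literals $(q,r_q)$ include a complementary pair, since otherwise they could all be made true. Thus $\sigma$ has two live extensions that clash.

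Repeating this $d$ times produces $2^d\ge p$ pairwise clashing live words of length $d$. Consider the register of any $p$ of them. By (7), its limit external output ranges over a set containing a $p$-dimensional box. That range is a Lipschitz image of its abstract state space, whose dimension is therefore at least $p$. ∎

An estimate in $[\hat n^\star,\varrho\,\hat n^\star]$ with $\varrho<p$ would distinguish the two cases. By Corollary 4.5 and Remark 4.6, *the best ratio attainable in randomized polynomial time is exactly $p$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$*.

### B. Networks of Two Subsystems

The preceding network has size exponential in $p$. To obtain a gap nearly as large as the network itself, we encode choices as points on a moment curve.

Identify $\ell=(\ell_0,\dots,\ell_{L-1})\in\mathbb R^L$ with the functional on polynomials of degree less than $L$ given by $\ell(X^k)=\ell_k$. Evaluation at $s$ is then $v(s)=(1,s,\dots,s^{L-1})$. Let $b$ be the last unit vector, and define
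$$
J\ell=(\ell_1,\dots,\ell_{L-1},0),\qquad(H_a\ell)(f)=\ell(f(X+a)).
$$
Then
$$
H_av(s)=v(s+a),\qquad H_a^{-1}=H_{-a},\qquad Jv(s)+s^Lb=s\,v(s). \tag{8}
$$
The next lemma is the classical fact behind Prony's method.

**Lemma 5.2.** Let $\mathcal U\subset\mathbb R^L$ be a subspace of dimension $r<L$ with $J\mathcal U\subseteq\mathcal U+\mathbb Rb$. There is a monic polynomial $\chi$ of degree $r$ such that
$$
\mathcal U=\{\ell:\ \ell(\chi f)=0\text{ whenever }\deg f<L-r\}.
$$
In particular, $b\notin\mathcal U$, and $v(s)\in\mathcal U$ if and only if $\chi(s)=0$.

*Proof.* Choose a linear map $G:\mathcal U\to\mathcal U$ with $G\ell-J\ell\in\mathbb Rb$. Then $(G^k\ell)_0=\ell_k$ for $k<L$, so $\ell(f)=(f(G)\ell)_0$ whenever $\deg f<L$. Let $\chi$ be the characteristic polynomial of $G$. The Cayley–Hamilton theorem gives one inclusion, and both spaces have dimension $r$. Finally, $b(\chi X^{L-r-1})=1$ and $v(s)(\chi f)=\chi(s)f(s)$. ∎

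**Theorem 5.3.** Fix $0<\varepsilon<1/2$. Consider networks of two subsystems with rational data in binary, one scalar port, unrestricted width and $n$ states in all. It is NP-hard to distinguish the following cases.

1. Some linear compositional abstraction has $\hat n_1+\hat n_2\le n^\varepsilon$.
2. Every compositional abstraction has $\hat n_2\ge n^{1-\varepsilon}$.

*Proof.* We reduce from PARTITION [19]: given positive integers $a_1,\dots,a_m$, decide whether $\sum_t\pm a_t=0$ for some choice of signs. Put
$$
L=(36(m+1))^{\lceil1/\varepsilon\rceil}.
$$

*The network.* The states $x$ of $\Sigma_1$ and $z$ of $\Sigma_2$ have blocks $x_{tq},z_{tq}\in\mathbb R^L$, where $1\le t\le m+1$ and $1\le q\le3$. Thus $n=6(m+1)L$. Each subsystem sends its state to the other.

Write $z_t=z_{t1}+z_{t2}+z_{t3}$ and $z_0=\omega_{10}v(0)$. With controls $\nu_t\in\mathbb R^L$ and $\nu'_t\in\mathbb R$, subsystem $\Sigma_1$ is
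$$
\begin{aligned}
x_{t1}^+&=H_{a_t}(z_{t-1}-\nu_t),\qquad x_{t2}^+=H_{-a_t}\nu_t&&(t\le m),\\
x_{m+1,1}^+&=x_{m+1,2}^+=z_m(X)\,b,\\
x_{t3}^+&=Jz_t+\nu_t'b&&(t\le m+1).
\end{aligned}\tag{9}
$$
Subsystem $\Sigma_2$ has no control, and its dynamics are
$$
z^+=\Lambda z+x.
$$
Here $\Lambda$ multiplies block $(t,q)$ by $\lambda_{tq}=1/(3t+q)$, and these numbers are distinct. The network has polynomial bit size.

*Suppose that a partition exists.* Let $0=s_0,s_1,\dots,s_m=0$ be its signed partial sums. Let $\mathcal V$ consist of the vectors whose blocks at each level $t\le m$ are multiples of $v(s_t)$ and whose blocks at level $m+1$ vanish.

Take $\mathcal V_1=\mathcal V_2=\mathcal V$. Condition (3) is immediate for $\Sigma_2$. For $\Sigma_1$, choose $\nu_t=0$ if the sign of $a_t$ is positive and $\nu_t=z_{t-1}$ otherwise. Choose $\nu'_t$ using the last identity in (8), with $\nu'_{m+1}=0$. Since $v(s_m)(X)=0$, equation (9) gives $x^+\in\mathcal V$. Corollary 3.4 yields total dimension $6m\le n^\varepsilon$.

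*Suppose that some compositional abstraction has $\hat n_2<L/6$.* We show that a partition exists. Apply Lemma 3.6, and let $\mathcal U_{tq}$ be the span of the $(t,q)$ blocks of the vectors in $Z_{21}$. Since $\Sigma_2$ has no control, the lemma gives
$$
\sum_{k=0}^{T-1}\Lambda^kw_k\in Z_{12}\qquad\text{for all }T\text{ and all }w_k\in Z_{21}. \tag{10}
$$

*Step 1: $\dim\mathcal U_{tq}\le\hat n_2$.* Let $g$ be the $(t,q)$ block of $\theta_{12}$, and put $r=\dim\mathcal U_{tq}$. The ranges of the derivatives of $g$ span $\mathcal U_{tq}$. Indeed, a functional annihilating all these ranges is constant on the image of $g$, and $g(0)=0$.

Choose points of differentiability $\xi_k$ and directions $\zeta_k$, for $0\le k<r$, such that the vectors $g'(\xi_k)\zeta_k$ form a basis. The continuous map
$$
\tau\longmapsto\sum_{k=0}^{r-1}\lambda_{tq}^k\,g(\xi_k+\tau_k\zeta_k)
$$
from $\mathbb R^r$ to $\mathcal U_{tq}$ has an invertible derivative at zero. Its image therefore has interior in $\mathcal U_{tq}$. By (10), that image lies in a projection of $Z_{12}$, which is a Lipschitz image of $\mathbb R^{\hat n_2}$. Hence $r\le\hat n_2$.

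*Step 2: relations between the spans.* By (10), the span of $Z_{12}$ contains $\Lambda^kZ_{21}$ for every $k$. Each block projection is a polynomial in $\Lambda$, so this span contains $\mathcal U=\bigoplus_{t,q}\mathcal U_{tq}$.

Lemma 3.6 for $\Sigma_1$ with $T=1$ gives $D_1Z_1\subseteq Z_{21}+\operatorname{im}B_1$. Also, $Z_{21}\subseteq\mathcal U$. Taking spans shows that, for every $z\in\mathcal U$ and every port value, some control in (9) makes $x^+\in\mathcal U$.

Put $\mathcal U_0=\mathbb Rv(0)$ and $\mathcal U_t=\mathcal U_{t1}+\mathcal U_{t2}+\mathcal U_{t3}\subseteq\mathbb R^L$. Reading off the rows of (9), we obtain
$$
J\mathcal U_t\subseteq\mathcal U_t+\mathbb Rb\qquad(1\le t\le m+1), \tag{11}
$$
$$
\mathcal U_{t-1}\subseteq H_{-a_t}\mathcal U_t+H_{a_t}\mathcal U_t\qquad(1\le t\le m), \tag{12}
$$
$$
\ell(X)\,b\in\mathcal U_{m+1}\qquad(\ell\in\mathcal U_m). \tag{13}
$$

*Step 3: extracting the signs.* By Step 1, $\dim\mathcal U_t<L/2$ for $t\geq1$. By (11), Lemma 5.2 assigns to $\mathcal U_t$ a polynomial $\chi_t$ of degree less than $L/2$.

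For $t\le m$, the polynomial $\chi_t(X+a_t)\chi_t(X-a_t)$ has degree less than $L$. Its translates by $a_t$ and by $-a_t$ are both multiples of $\chi_t$, so every functional on the right of (12) annihilates it. If $v(s)\in\mathcal U_{t-1}$, it follows that
$$
\chi_t(s+a_t)\,\chi_t(s-a_t)=0.
$$
Thus $\mathcal U_t$ contains $v(s+a_t)$ or $v(s-a_t)$.

Starting from $v(0)\in\mathcal U_0$, we obtain a signed sum $s$ of all the $a_t$ with $v(s)\in\mathcal U_m$. By (13), $sb\in\mathcal U_{m+1}$. Lemma 5.2 gives $b\notin\mathcal U_{m+1}$, so $s=0$ and a partition exists.

Consequently, when there is no partition, every compositional abstraction has
$$
\hat n_2\ge\frac L6=\frac n{36(m+1)}\ge n^{1-\varepsilon}.\qquad\blacksquare
$$

## VI. Example

Consider a cascade with 100 states, arbitrary noise matrices and the full states as external outputs. The first subsystem has a scalar port $\omega$ and noise-free dynamics
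$$
x^+=[\,x_2+\omega;\ x_3+\omega;\ \nu\,],\qquad y_{12}=[x_1;x_3].
$$
The second has no control. It consists of the filter $z_0^+=z_0/2+x_1$ and a delay line of length 96 driven by $x_3$.

Taken alone, $\Sigma_1$ has a one-dimensional abstraction with $P_1=[1;1;1]$. Since $\Sigma_2$ is reachable from its internal input, the matching equations of [1] require all 97 of its states. Separate minimization therefore gives 98 states.

Now run (6) with $1\le c_2\le95$. An input to the filter is erased in one step, whereas an input to the delay line is still present at time $c_2+1$. The channel shrinks to the first coordinate axis, so $\Sigma_1$ must keep $x_3=0$.

For $c_1=1$, a unit port input then produces $[1;1;0]$, followed by $[1+w_1;w_1;u_1]$. The latter cannot vanish, and the algorithm rejects. Every compositional abstraction with $\hat n_1\le1$ therefore has $\hat n_2\ge96$.

For $(c_1,c_2)=(2,1)$, zero control and zero subsequent port inputs give the erasing trajectory $[1;1;0]$, $[1;0;0]$, $0$. The algorithm accepts and, for this trajectory, returns
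$$
\hat x^+=[\hat\omega;\hat x_1],\qquad\hat y_{12}=[\hat x_1+\hat x_2;0],\qquad\hat z^+=\hat z/2+\hat x_1+\hat x_2.
$$
Abstract controls may be added as in Lemma 3.3. Hence $\hat n^\star=2$. One additional state upstream removes 96 states downstream, with no change in the internal gains or noise constants.

## VII. Discussion

For networks of stabilizable linear stochastic subsystems, the internal input dimension determines how closely the least dimension of a Lipschitz compositional abstraction can be approached. A local iteration attains the ratio $p$ for the largest subsystem dimension, and any smaller ratio is NP-hard. Without a bound on $p$, even two weakly coupled subsystems make it NP-hard to distinguish $n^\varepsilon$ abstract states from $n^{1-\varepsilon}$.

The lower bounds use unbounded signals, and they do not apply to approximation on bounded domains. The division into subsystems is taken as given. As in [1], the constructed abstract dynamics need not be stable, although they can be made fully actuated. The SPSFs certify outputs and do not bound motion inside $\mathcal N_i$.

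We have not determined whether a nonlinear Lipschitz abstraction can be strictly smaller than every linear one, nor the best ratio for total dimension at fixed width.

## References

[1] A. Lavaei, S. Esmaeil Zadeh Soudjani, R. Majumdar, and M. Zamani, "Compositional abstractions of interconnected discrete-time stochastic control systems," arXiv:1709.10312, 2017.

[2] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, 2009.

[3] M. Rungger and M. Zamani, "Compositional construction of approximate abstractions of interconnected control systems," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[4] M. Zamani, M. Rungger, and P. Mohajerin Esfahani, "Approximations of stochastic hybrid systems: A compositional approach," arXiv:1508.06496.

[5] M. Zamani and M. Arcak, "Compositional abstraction for networks of control systems: A dissipativity approach," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

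[6] A. Lavaei, S. Soudjani, and M. Zamani, "Compositional (in)finite abstractions for large-scale interconnected stochastic systems," arXiv:1808.00893.

[7] A. Lavaei, S. Soudjani, A. Abate, and M. Zamani, "Automated verification and synthesis of stochastic hybrid systems: A survey," arXiv:2101.07491.

[8] W. M. Wonham and A. S. Morse, "Feedback invariants of linear multivariable systems," *Automatica*, vol. 8, 1972.

[9] E. Emre, L. M. Silverman, and K. Glover, "Generalized dynamic covers for linear systems with applications to deterministic identification and realization problems," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[10] T. Fernando, "Complete characterization of minimum-order functional observers from Darouach to Luenberger," arXiv:2609.37992, 2026.

[11] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[12] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

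[13] C. P. Pfleeger, "State reduction in incompletely specified finite-state machines," *IEEE Trans. Comput.*, vol. C-22, 1973.

[14] L. Pitt and M. K. Warmuth, "The minimum consistent DFA problem cannot be approximated within any polynomial," *J. ACM*, vol. 40, 1993.

[15] A. K. Mackworth, "Consistency in networks of relations," *Artificial Intelligence*, vol. 8, 1977.

[16] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," in *Proc. SODA*, 2022.

[17] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[18] A. Schönhage, "On the power of random access machines," in *Proc. ICALP*, 1979.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
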